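\documentclass[a4paper, 11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref,cite}

\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the $1.5$-Approximation\\ for Matroid Kernels with Interval Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Matroid kernels, introduced by Fleiner (2001), generalize stable matchings to common independent sets of two matroids. When preferences contain ties, finding a largest kernel is NP-hard. Cs\'aji, T.~Kir\'aly and Yokoi gave a $1.5$-approximation algorithm for arbitrary matroids with preferences given by interval orders. Their analysis rests on a theorem about perfect matchings of exchangeable pairs between two bases. We give a short, self-contained proof of their result that needs no exchange theorem. The algorithm is essentially theirs. If $A$ is its output and $B$ is any kernel, we write down a set of at most $1.5|A|$ elements and show, by a single extremal choice, that it spans $B$ in one of the two matroids.
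\end{abstract}

\section{Introduction}

In the stable marriage problem of Gale and Shapley \cite{GS62}, all stable matchings have the same size. This fails once ties are allowed. Finding a largest stable matching is then NP-hard \cite{IMMM99}, but it can be approximated within a factor of $1.5$ \cite{McDermid09}. The usual reason for this factor is that the union of the output and an optimal solution contains no augmenting path of length one or three.

Cs\'aji, T.~Kir\'aly and Yokoi \cite{CKY} obtained the same factor in the matroid kernel model of Fleiner \cite{Fleiner01}, for all preferences given by interval orders. The main difficulty in their proof is to find a substitute for short augmenting paths. In a general matroid, a pair of elements that can be exchanged in one solution need not be exchangeable in the other, and they proved a new basis exchange theorem to deal with this.

The purpose of this note is to show that the difficulty can be avoided. To bound the size of an independent set, one does not have to match its elements to anything. It suffices to find a small set that spans it.

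\subsection{Basic definitions}

\subsubsection*{Interval orders.}
Throughout, $S$ is a finite set and partial orders are strict. A partial order $\succ$ on $S$ is an \emph{interval order} if the elements can be assigned closed real intervals so that $u\succ v$ holds exactly when the interval of $u$ lies strictly to the right of the interval of $v$. Preference lists with ties are the case in which every interval is a single point.

\subsubsection*{Matroid kernels.}
For $i=1,2$, let $M_i=(S,\cI_i,\succ_i)$ be a \emph{partially ordered matroid}, that is, a matroid with independent sets $\cI_i$ together with a partial order $\succ_i$ on $S$. An element $u\in S\setminus X$ \emph{blocks} a set $X\in\cI_1\cap\cI_2$ if, for both $i=1$ and $i=2$,
\begin{equation}\label{eq:block}
X+u\in\cI_i,\quad\text{or}\quad X-v+u\in\cI_i\ \text{ for some $v\in X$ with $u\succ_i v$.}
\end{equation}
A common independent set that no element blocks is an \emph{$(M_1,M_2)$-kernel}, or simply a \emph{kernel}. For the two partition matroids of a bipartite graph, the kernels are the stable matchings.

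\subsection{Our contribution}

We give a new proof of the main theorem of \cite{CKY}, with the same quadratic running time. The matroids are given by independence oracles and the orders as binary relations. An oracle call counts as one step.

\begin{theorem}[Cs\'aji, Kir\'aly and Yokoi \cite{CKY}]\label{thm:main}
Let $M_1=(S,\cI_1,\succ_1)$ and $M_2=(S,\cI_2,\succ_2)$ be partially ordered matroids whose orders are interval orders. In $\mathcal O(|S|^2)$ time one can compute an $(M_1,M_2)$-kernel $A$ such that $|A|\ge\frac23|B|$ for every $(M_1,M_2)$-kernel $B$.
\end{theorem}

What is new is the proof of the ratio. In \cite{CKY}, the exchange theorem is first derived from repeated use of the strong circuit axiom, an alternating cycle argument, and Hall's theorem. It is then applied to two auxiliary matroids, each built by deletion, contraction and truncation and given a new total order. Finally, an element covered by both of the resulting matchings is shown to block $B$. All of this is replaced by the proof of Theorem~\ref{thm:ratio} below. That proof stays in the given matroids and uses just two facts about them: spanning is transitive, and an independent set is no larger than any set that spans it.

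We claim no novelty for the algorithm, but we present it more directly. Its priorities are simply the endpoints of the intervals, so the acyclicity lemma by which \cite{CKY} obtains total orders is not needed. We also run deferred acceptance on $S$ itself, rather than on parallel copies, and prove the one property of it that we use. Thus Fleiner's theorem is not assumed either, and the proof relies only on the textbook facts recalled in Section~\ref{sec:span}. The hardness and integrality gap results of \cite{CKY} are separate theorems, which we do not treat.

\subsection{Related work}

For stable marriage with ties, the ratio $1.5$ is due to McDermid \cite{McDermid09}, and linear-time algorithms were given by Paluch \cite{Paluch14} and Z.~Kir\'aly \cite{Kiraly13}. Combining ideas of Z.~Kir\'aly with those of Hamada, Miyazaki and Yanagisawa \cite{HMY19}, Yokoi \cite{Yokoi21} introduced a symmetric construction with three copies $x,y,z$ of each element. The three types used below are these copies. Her analysis covers laminar constraints and uses the exchange bijections of base orderable matroids.

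Arbitrary matroids were first handled in \cite{CKY-SOSA}, the conference version of \cite{CKY}, where the exchange theorem was introduced. Cs\'aji \cite{Csaji23} extended the method to critical agents, free edges and edge-dependent blocking thresholds; see also \cite{CKY-MOR}. The matroid part of \cite{Csaji23} invokes the same exchange theorem. Both \cite{CKY-SOSA} and \cite{Csaji23} rank the copies by numerical values shifted by a threshold, and our weights are the interval form of that device. We know of no earlier proof for arbitrary matroids that avoids the exchange theorem, even for preference lists with ties.

Deferred acceptance for matroids and the notion of domination are due to Fleiner \cite{Fleiner01,Fleiner03}. He also showed that, for total orders, all kernels have the same span in each matroid. Our proof is in the spirit of that result, in that it compares two kernels through their spans.

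\section{Spans and domination in matroids}\label{sec:span}

In a matroid on $S$, a set $X$ \emph{spans} an element $u$ if $X+u$ has the same rank as $X$. The set of all such elements is denoted by $\spn(X)$. Given a list of distinct elements, its \emph{greedy set} consists of the elements that are not spanned by their predecessors in the list. The following facts are standard; see \cite[Chapter~1]{Oxley11}.
\begin{itemize}
\item[(S1)] We have $X\subseteq\spn(X)$, and $X\subseteq\spn(Y)$ implies $\spn(X)\subseteq\spn(Y)$.
\item[(S2)] An independent subset of $\spn(X)$ has at most $|X|$ elements.
\item[(S3)] The greedy set of a list is independent, and each initial segment of the list is spanned by the greedy elements in that segment. The greedy set can be computed with one independence test per element.
\end{itemize}

We write $\spn_i$ for the span in $M_i$, and say that $X$ \emph{dominates $u$ in $M_i$} if
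\[
u\in\spn_i(\{\,v\in X: u\not\succ_i v\,\}).
\]
The next lemma restates the definition of a kernel in these terms.

\begin{lemma}\label{lem:dom}
A set $X\in\cI_1\cap\cI_2$ is a kernel if and only if it dominates every element of $S$ in at least one of $M_1$ and $M_2$.
\end{lemma}
\begin{proof}
Each $u\in X$ is dominated, as $u\not\succ_i u$. For $u\notin X$, we check that \eqref{eq:block} holds exactly when $X$ does not dominate $u$ in $M_i$. If $X+u\in\cI_i$, both statements are true. Otherwise, let $C$ be the unique circuit of $M_i$ in $X+u$. The elements $v\in X$ with $X-v+u\in\cI_i$ are those of $C-u$, and a subset of $X$ spans $u$ if and only if it contains $C-u$. So both statements say that $u\succ_i v$ for some $v\in C-u$.
\end{proof}

\section{Matroid kernel algorithm with interval orders}\label{sec:kernel}

This section proves Theorem~\ref{thm:main}. We first describe the algorithm and show that it returns a kernel, and then we prove the ratio.

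\subsection{Description of the algorithm}

We need intervals in which no left endpoint equals a right endpoint. The following lemma is a form of the classical representation of interval orders (see Fishburn \cite{Fishburn70}). Its proof is given at the end of this subsection.

\begin{lemma}\label{lem:intervals}
Given an interval order $\succ$ on $S$, one can compute in $\mathcal O(|S|^2)$ time integers $0<\ell(u)<r(u)$ $(u\in S)$ such that $\ell(u)>r(v)$ if $u\succ v$, and $\ell(u)<r(v)$ if $u\not\succ v$.
\end{lemma}

Let $\ell_i$ and $r_i$ be these numbers for $\succ_i$. During the algorithm, each element $u$ has a \emph{type}, which determines its two weights as follows:
\begin{equation}\label{eq:weights}
(w_1(u),w_2(u))=
\begin{cases}
(r_1(u),\,0) & \text{for type $x$,}\\
(\ell_1(u),\,\ell_2(u)) & \text{for type $y$,}\\
(0,\,r_2(u)) & \text{for type $z$.}
\end{cases}
\end{equation}
Every element starts with type $x$. Its first rejection changes its type to $y$, the second changes it to $z$, and the third discards the element. Note that $w_1(u)$ decreases at each change of type. A \emph{round} of the algorithm consists of the following two steps, where ties are broken by a fixed numbering of $S$.
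\begin{enumerate}
\item List the elements not yet discarded in decreasing order of $w_1$. Let $A$ be the greedy set of this list in $M_1$.
\item List $A$ in decreasing order of $w_2$. If some element is spanned in $M_2$ by its predecessors, reject the first such element and start a new round. Otherwise return $A$.
\end{enumerate}

By (S3), the output belongs to $\cI_1\cap\cI_2$. There are at most $3|S|$ rejections. Each changes the weights of just one element, so the orderings by $w_1$ and $w_2$ can be updated, and a round carried out, in $\mathcal O(|S|)$ time. The total time is therefore $\mathcal O(|S|^2)$.

For a number $t$, let
\[
A_i(t)=\{\,a\in A: w_i(a)\ge t\,\}.
\]
The next lemma is all that we need to know about the rounds. It is Fleiner's theorem \cite{Fleiner01} for three parallel copies of each element, and its proof is the usual deferred acceptance argument.

\begin{lemma}\label{lem:da}
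Let $u\in S$, and let $(t_1,t_2)$ be any of the three pairs listed for $u$ in \eqref{eq:weights}. When the algorithm stops, we have $u\in\spn_1(A_1(t_1))$ or $u\in\spn_2(A_2(t_2))$.
\end{lemma}
\begin{proof}
We first show that, for each fixed $t$, the set $\spn_2(A_2(t))$ loses no element from one round to the next. When an element $v$ is rejected, no other element gains a predecessor in the list of Step~1. So all elements of $A-v$ stay in the greedy set, with unchanged weights, and the new $A_2(t)$ contains the old $A_2(t)-v$. The latter set spans the old $A_2(t)$ in $M_2$: if $v$ belongs to $A_2(t)$, then so do its predecessors in Step~2, and they span $v$.

If $u$ was rejected while it had the weights $(t_1,t_2)$, then $u\in A_2(t_2)$ held in that round, and hence $u\in\spn_2(A_2(t_2))$ holds at the end. Otherwise $u$ has not moved beyond the corresponding type. Then it appears in the last list of Step~1 with $w_1(u)\ge t_1$, and (S3) gives $u\in\spn_1(A_1(t_1))$.
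\end{proof}

From now on, $A$ is the output, and types and weights are the final ones.

\begin{lemma}\label{lem:kernel}
The set $A$ is an $(M_1,M_2)$-kernel.
\end{lemma}
\begin{proof}
Let $u\in S$. By Lemma~\ref{lem:da} for the pair $(\ell_1(u),\ell_2(u))$, there is an $i$ such that $A_i(\ell_i(u))$ spans $u$ in $M_i$. Each $a$ in this set has $r_i(a)\ge w_i(a)\ge\ell_i(u)$, and hence $u\not\succ_i a$. Thus $A$ dominates $u$ in $M_i$, and Lemma~\ref{lem:dom} applies.
\end{proof}

It remains to construct the intervals.

\begin{proof}[Proof of Lemma~\ref{lem:intervals}]
Let $D(u)=\{\,v: u\succ v\,\}$. In any interval representation, $D(u)$ consists of the elements whose intervals end before that of $u$ begins, so these sets form a chain under inclusion. Put
\[
\ell(u)=2|D(u)|+1,\qquad r(v)=1+\max\{\,\ell(u'): u'\not\succ v\,\}.
\]
This takes $\mathcal O(|S|^2)$ time. If $u\not\succ v$, then $\ell(u)<r(v)$ by definition; this includes the case $u=v$. If $u\succ v$, then every $u'$ with $u'\not\succ v$ has $v\in D(u)\setminus D(u')$. Hence $D(u')\subsetneq D(u)$ and $\ell(u')\le\ell(u)-2$, which gives $r(v)<\ell(u)$.
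\end{proof}

\subsection{Proof of $1.5$-approximation}

\begin{theorem}\label{thm:ratio}
The output $A$ of the above algorithm satisfies $|B|\le\frac32|A|$ for every $(M_1,M_2)$-kernel $B$.
\end{theorem}
\begin{proof}
Define
\begin{align*}
P_1&=\{\,a\in A: \text{$a$ has type $x$, or has type $y$ and is not dominated by $B$ in $M_1$}\,\},\\
P_2&=\{\,a\in A: \text{$a$ has type $z$, or has type $y$ and is not dominated by $B$ in $M_2$}\,\}.
\end{align*}
As $B$ is a kernel, these sets are disjoint by Lemma~\ref{lem:dom}. Both \eqref{eq:weights} and the statement of Lemma~\ref{lem:da} are unchanged if we swap the indices $1,2$ and the types $x,z$. So we may assume that $|P_1|\le\frac12|A|$. Let
\[
T=P_1\cup\bigl(B\cap\spn_2(A)\bigr),\qquad F=\spn_1(T).
\]
By (S2) in $M_2$, we have $|T|\le\frac12|A|+|A|$. By (S2) in $M_1$, it now suffices to prove that $B\subseteq F$.

Suppose not, and choose $b\in B\setminus F$ with $r_1(b)$ as large as possible. We use twice the following consequence of (S1): a set that spans in $M_1$ an element outside $F$ must itself contain an element outside $F$.

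Since $b\notin T$, we have $b\notin\spn_2(A)$. So Lemma~\ref{lem:da}, applied to the pair $(r_1(b),0)$, shows that $A_1(r_1(b))$ spans $b$ in $M_1$. Hence there is an $a\in A\setminus F$ with $w_1(a)\ge r_1(b)$. As $w_1(a)>0$, the type of $a$ is not $z$. As $a\notin P_1$, it follows that $a$ has type $y$ and is dominated by $B$ in $M_1$. Hence there is a $b'\in B\setminus F$ with $a\not\succ_1 b'$. But then
\[
r_1(b')>\ell_1(a)=w_1(a)\ge r_1(b),
\]
contrary to the choice of $b$.
\end{proof}

Together with Lemma~\ref{lem:kernel} and the bound on the running time, this proves Theorem~\ref{thm:main}.

\begin{remark}
The same argument analyses the algorithm of \cite{CKY} exactly as it is stated there. In that algorithm, $A$ is the projection of a kernel on parallel copies $x_u,y_u,z_u$ $(u\in S)$ with total orders $\succ_1^*$ and $\succ_2^*$, and the type of $a\in A$ records which copy was chosen. By construction, $\succ_1^*$ puts every $x$-copy above every $z$-copy, and it has $x_v\succ_1^*y_u$ whenever $u\not\succ_1v$. The order $\succ_2^*$ has the symmetric properties. In the proof above, choose $b\in B\setminus F$ with $x_b$ best in $\succ_1^*$, and use the domination of $x_b$ in place of Lemma~\ref{lem:da}. The final contradiction then reads $x_{b'}\succ_1^*y_a\succ_1^*x_b$.
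\end{remark}

\begin{thebibliography}{99}

\bibitem{Csaji23}
G.~Cs\'aji.
A simple 1.5-approximation algorithm for a wide range of maximum size stable matching problems.
arXiv:2304.02558, 2023.

\bibitem{CKY-SOSA}
G.~Cs\'aji, T.~Kir\'aly, and Y.~Yokoi.
Approximation algorithms for matroidal and cardinal generalizations of stable matching.
In \emph{Proc.\ SOSA 2023}, pages 103--113. SIAM, 2023.

\bibitem{CKY}
G.~Cs\'aji, T.~Kir\'aly, and Y.~Yokoi.
Maximum stable matching with matroids and partial orders.
arXiv:2208.09583.

\bibitem{CKY-MOR}
G.~Cs\'aji, T.~Kir\'aly, and Y.~Yokoi.
A simple 1.5-approximation algorithm for a wide range of maximum-size stable matching problems.
\emph{Mathematics of Operations Research}, 2025. doi:10.1287/moor.2024.0725.

\bibitem{Fishburn70}
P.~C. Fishburn.
Intransitive indifference with unequal indifference intervals.
\emph{Journal of Mathematical Psychology}, 7(1):144--149, 1970.

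\bibitem{Fleiner01}
T.~Fleiner.
A matroid generalization of the stable matching polytope.
In \emph{Proc.\ IPCO 2001}, LNCS 2081, pages 105--114. Springer, 2001.

\bibitem{Fleiner03}
T.~Fleiner.
A fixed-point approach to stable matchings and some applications.
\emph{Mathematics of Operations Research}, 28(1):103--126, 2003.

\bibitem{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{HMY19}
K.~Hamada, S.~Miyazaki, and H.~Yanagisawa.
Strategy-proof approximation algorithms for the stable marriage problem with ties and incomplete lists.
In \emph{Proc.\ ISAAC 2019}, LIPIcs, 2019.

\bibitem{IMMM99}
K.~Iwama, D.~Manlove, S.~Miyazaki, and Y.~Morita.
Stable marriage with incomplete lists and ties.
In \emph{Proc.\ ICALP 1999}, pages 443--452. Springer, 1999.

\bibitem{Kiraly13}
Z.~Kir\'aly.
Linear time local approximation algorithm for maximum stable marriage.
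\emph{Algorithms}, 6(3):471--484, 2013.

\bibitem{McDermid09}
E.~McDermid.
A 3/2-approximation algorithm for general stable marriage.
In \emph{Proc.\ ICALP 2009}, pages 689--700. Springer, 2009.

\bibitem{Oxley11}
J.~Oxley.
\emph{Matroid Theory}, 2nd edition.
Oxford University Press, 2011.

\bibitem{Paluch14}
K.~Paluch.
Faster and simpler approximation of stable matchings.
\emph{Algorithms}, 7(2):189--202, 2014.

\bibitem{Yokoi21}
Y.~Yokoi.
An approximation algorithm for maximum stable matching with ties and constraints.
In \emph{Proc.\ ISAAC 2021}, LIPIcs, article 71, 2021. arXiv:2107.03076.

\end{thebibliography}

\end{document}
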